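# Averaging with Feedback for Latent Structured Perceptrons: The Exponential Cost of Hidden Information

Claude

*Autonomous unpublished manuscript*

**Abstract**—Parameter averaging with feedback (PAF) is the training method that Sun, Matsuzaki, and Li recommend for the latent structured perceptron. It periodically overwrites the weights with the average of all earlier weights, an operation that the perceptron convergence theorem does not cover. We determine its cost on linearly separable data with feature norm $M$ and margin $\delta$. PAF converges almost surely. However, with any fixed number $K\ge2$ of latent variables per label, its worst-case numbers of mistakes and passes are $\exp(\Theta(M^2/\delta^2))$, compared with $O(M^2/\delta^2)$ mistakes without feedback. The lower bound holds with indicator features, random initialization, and random sampling. Both ingredients are needed for this slowdown: without latent variables, we prove that PAF converges in polynomial time. We extend the exponential bounds to a wide class of feedback schedules, and show that a small change to the averaging weights gives convergence in $O(M^2/\delta^2)$ passes.

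**Index Terms**—Structured perceptron, latent variable, parameter averaging, mistake bound, lower bound

## 1 Introduction

Structured perceptrons are usually trained with parameter averaging [2], [3]. The average is computed on the side and never affects an update, so the classical mistake bound [4] remains valid.

For the latent structured perceptron, Sun, Matsuzaki, and Li [1] go one step further. After 1 pass, then after 2 more, then after 3 more, and so on, they replace the working weights by the average. This method, PAF, gives the best accuracy in both of their real-world tasks. However, their theorems concern training without feedback. For PAF they derive a formula for the average, and the evidence for convergence is experimental.

This leaves a natural question: *what happens to the perceptron convergence theorem when the average is fed back?* There is a reason for concern that is specific to latent models. For an ordinary perceptron, an average of two correct weight vectors is correct. With latent variables, two correct vectors may explain one sample by different hidden structures, and their average may not explain it at all. Feedback makes such an average the starting point of further training.

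We show that this can happen exponentially many times in a row. Our contributions are as follows:

- We prove that PAF converges on separable data under every feedback schedule. To our knowledge, this gives the first mistake bound for PAF. For the schedule of [1], the bound is exponential in $M^2/\delta^2$.
- We prove a lower bound that matches it up to the constant in the exponent, already with two latent variables per label. The data have polynomial size and are separable without latent variables.
- We prove a polynomial bound for PAF without latent variables, even though a sample may have exponentially many labelings. Hence, the exponential cost comes from the interaction of feedback with hidden information.
- We show that keeping the weight of the latest pass bounded below removes this cost.

## 2 Related Work

### 2.1 Perceptron Mistake Bounds

Collins [2] extended Novikoff's theorem [4] to structured outputs. Sun et al. [1, Theorems 4 and 5] obtained a bound for latent models by copying each weight of a separator to all latent versions of its feature. We use this argument in Lemma 1, together with Ridgway's potential, the squared distance to a scaled separator [5]. Bauschke and Tung [6] recently used that potential to prove finite convergence for general step sizes. None of these results allows the weights to be reset.

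### 2.2 Training with Averaged Parameters

Periodic feedback was introduced for stochastic gradient descent in [7]. Related methods include Lookahead [8], Switch EMA [9], and the method of Au and Block [10]. These three use exponential moving averages, and their analyses concern the optimization of a loss, such as a quadratic or convex one.

The closest mistake bound that we know is that of McDonald, Hall, and Mann [11] for iterative parameter mixing. They average perceptrons trained on different shards, restart from the mixture, and bound a weighted number of mistakes. Our Theorem 1 adapts this idea to averaging over time. In PAF the weights tend to zero, so a weighted bound does not decide whether the true count is polynomial or exponential. Theorems 2 and 3 decide this.

It is well known that averaging over relabeled latent variables can destroy a solution, as in the label switching problem for mixtures [12]. We show that training can keep returning to such an average.

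## 3 Problem Definition

### 3.1 Latent Structured Perceptron

We use the model of [1]. There are $n$ training samples $(\boldsymbol x_i,\boldsymbol y_i^*)$, and repetitions are allowed. Each coordinate of $\boldsymbol f(\boldsymbol y,\boldsymbol x)\in\mathbb Z_{\ge0}^d$ is a sum of local indicators involving one label (a state feature) or two adjacent labels (an edge feature). Let $M=\max_{i,\boldsymbol y}\|\boldsymbol f(\boldsymbol y,\boldsymbol x_i)\|\ge1$.

**Definition 1.** *The data are* separable with margin $\delta>0$ *if some unit vector $\boldsymbol U$ satisfies $\boldsymbol U\cdot[\boldsymbol f(\boldsymbol y_i^*,\boldsymbol x_i)-\boldsymbol f(\boldsymbol y,\boldsymbol x_i)]\ge\delta$ for all $i$ and all $\boldsymbol y\ne\boldsymbol y_i^*$.*

Each label $y$ has its own set $\mathcal H(y)$ of at most $K$ latent variables. Splitting each feature according to the latent variables it involves gives $\boldsymbol f(\boldsymbol h,\boldsymbol x)$. The case $K=1$ is the ordinary structured perceptron.

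A *step* draws a sample uniformly and independently, and finds the sequence $\boldsymbol h$ that maximizes $\boldsymbol w\cdot\boldsymbol f(\boldsymbol h,\boldsymbol x_i)$. If the labels of $\boldsymbol h$ differ from $\boldsymbol y_i^*$, the step is a *mistake*, and

$$\boldsymbol w\leftarrow\boldsymbol w+\boldsymbol f(\boldsymbol h^*,\boldsymbol x_i)-\boldsymbol f(\boldsymbol h,\boldsymbol x_i),\tag{1}$$

where $\boldsymbol h^*$ is the best latent sequence with labels $\boldsymbol y_i^*$. Ties are broken lexicographically. The weight vector after a step is an *iterate*, and a *pass* is $n$ steps. The initial vector satisfies $\|\boldsymbol w^0\|\le1$.

### 3.2 Feedback Schedules

A *schedule* is a sequence of positive integers $\ell_1,\ell_2,\ldots$. Put $S_0=0$ and

$$S_b=\sum_{j\le b}\ell_j,\qquad\theta_b=\frac{\ell_b}{S_b},\qquad\tau_b=\sum_{j\le b}\theta_j .$$

Period $b$ starts from $\overline{\boldsymbol w}_{b-1}$, where $\overline{\boldsymbol w}_0=\boldsymbol w^0$, and lasts $\ell_b$ passes. Its output $\overline{\boldsymbol w}_b$ is the average of all iterates so far. If $\boldsymbol\mu_b$ is the mean of the iterates of period $b$, then

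$$\overline{\boldsymbol w}_b=(1-\theta_b)\overline{\boldsymbol w}_{b-1}+\theta_b\boldsymbol\mu_b.\tag{2}$$

The method of [1, Fig. 2] uses the *linear schedule* $\ell_b=b$, for which $\theta_b=2/(b+1)$. We call a schedule *moderate* if $\theta_b\le2/5$ for all large $b$. This includes constant, linear, and polynomial schedules, and geometric schedules with ratio below $5/3$.

**Definition 2.** *A weight vector is* consistent *if it labels every training sample correctly. The* convergence time *$N$ is the least $b$ for which $\overline{\boldsymbol w}_b$ is consistent.*

The weights never change after period $N$.

## 4 Theoretical Analysis

Throughout, the data are separable with margin $\delta$, we let $\eta\in(0,1)$, and

$$\kappa=\big(1+\sqrt2\,KM/\delta\big)^2 .$$

Without feedback there are at most $\kappa$ mistakes (Lemma 1). All proofs are given in Section 7.

### 4.1 Convergence

**Theorem 1.** *For every schedule, $N$ is almost surely finite and PAF makes at most $\kappa N$ mistakes. With probability at least $1-\eta$,*

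$$\tau_N\le10\kappa+5\ln(1/\eta).\tag{3}$$

*For the linear schedule, $\mathbb E[N]\le8e^{\kappa/2}$.*

### 4.2 Feedback without Latent Variables

**Theorem 2.** *Let $K=1$ and use the linear schedule. With probability at least $1-\eta$,*

$$N=O\big(dM^2\kappa^{3/2}\ln(dM\kappa/\eta)\big).$$

*In particular, the numbers of mistakes and passes are polynomial in $d$, $M$, $1/\delta$, and $\ln(1/\eta)$.*

### 4.3 Feedback with Latent Variables

Our main result shows that the exponential in Theorem 1 is necessary. In this subsection, $\boldsymbol w^0$ has any spherically symmetric distribution with $0<\|\boldsymbol w^0\|\le1$, independent of the draws.

**Theorem 3.** *Fix $K\ge2$, $\eta$, and a moderate schedule. There is a constant $A$ such that, for every sufficiently large multiple $k$ of 3, some training set has the following properties.*

1. *It has two labels with $K$ latent variables each, and $n=k^3$ samples of length at most $A$. At most $A$ of the samples are distinct.*
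2. *It uses only state features, and it is separable with $d,\ M^2,\ M^2/\delta^2\le Ak$.*
3. *With probability at least $1-\eta$, every period $b>A$ with $\tau_b\le k/14$ contains a mistake, and its output $\overline{\boldsymbol w}_b$ mislabels at least $n-A$ samples.*

*For the linear schedule, this gives $N\ge\lfloor e^{k/28}\rfloor$.*

Let $F(s)$ be the number of feedback operations in the first $s$ passes.

**Corollary 1.** *Fix $K\ge2$, $\eta$, and a moderate schedule, and consider training sets with $M^2/\delta^2\le x$, for large $x$. Each of the following holds with probability at least $1-\eta$.*

1. *On every such set, PAF converges within $e^{O(x)}$ passes and makes at most $O(x)\,F(e^{O(x)})$ mistakes.*
2. *On some such set, PAF needs $e^{\Omega(x)}$ passes and makes at least $F(e^{\Omega(x)})-O(1)$ mistakes.*

### 4.4 Interpretations and Discussions

For the linear schedule, $F(s)=\Theta(\sqrt s)$. Table 1 collects the resulting bounds.

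**TABLE 1. Worst-Case Numbers of Mistakes**

| | Without feedback | PAF, linear schedule |
|---|---|---|
| $K=1$ | $O(\kappa)$ [2] | $\tilde O(dM^2\kappa^{5/2})$ (new) |
| Fixed $K\ge2$ | $O(\kappa)$ [1] | $e^{\Theta(\kappa)}$ (new) |

On the data of Theorem 3, three of the four methods make polynomially many mistakes in $k$. Only the combination of latent variables and feedback makes exponentially many.

By (2), period $b$ moves the average only a fraction $2/(b+1)$ of the way toward its own mean. Theorem 2 shows that this decay does not by itself cause exponential cost. In the latent model, some periods repair an error through one latent variable and other periods repair it through another, and the repairs cancel in the average.

Corollary 1 also shows the limits of tuning the schedule. Less frequent feedback reduces the number of mistakes, but every moderate schedule needs exponentially many passes. These are worst-case statements, and they do not conflict with the accuracies reported in [1].

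## 5 A Modified Training Method

Inequality (3) suggests a remedy. Fix $\theta\in(0,1]$, give feedback after every pass, and use (2) with the weights $\theta_b=\max\{1/b,\theta\}$. This is PAF with $\ell_b=1$ for the first $\lfloor1/\theta\rfloor$ passes. Afterward, it uses an exponential moving average, in the spirit of [8], [9].

**Corollary 2.** *For every $K$, the modified method reaches a consistent average within $[10\kappa+5\ln(1/\eta)]/\theta$ passes, with probability at least $1-\eta$.*

## 6 Synthetic Data for the Lower Bound

The labels are $+$ and $-$. We name two latent variables $1,2\in\mathcal H(+)$ and two latent variables $0,o\in\mathcal H(-)$. Each token has a set of binary attributes. There is one indicator feature for each pair of an attribute and a label.

A *block* has the following disjoint attributes: three sets $G_1,G_2,G_3$ of size $k/3$ with union $G$, a set $Q$ of size $3k$, and a single attribute $\zeta$. Table 2 lists its tokens.

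**TABLE 2. Tokens of One Block**

| Token | $\mathtt a$ | $\mathtt c$ | $\mathtt s$ | $\mathtt r_1$ | $\mathtt r_2$ | $\mathtt r_3$ |
|---|---|---|---|---|---|---|
| Attributes | $G$ | $G\cup\{\zeta\}$ | $G\cup Q$ | $G_1$ | $G_2$ | $G_3$ |
| Label | $+$ | $-$ | $-$ | $+$ | $+$ | $-$ |

The block has two sequences, in which exponents denote repetition:

$$X=\mathtt a\,\mathtt c^2\,\mathtt r_1^{60}\,\mathtt r_2^{30}\,\mathtt r_3^{30},\qquad Y=\mathtt s^4 .$$

The tokens $\mathtt a\,\mathtt c\,\mathtt c$ produce the slow convergence. The sequence $Y$ moves the weights from one solution of $X$ to another. The tokens $\mathtt r_i$ switch off all latent variables except $0,1,2$.

We take $m$ blocks with disjoint attributes, where $m$ is a constant chosen in Section 7. Let $X^*$ be the concatenation of their sequences $X$. The training set consists of $n-m$ copies of $X^*$ and one copy of each block's $Y$, with $n=k^3$.

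To separate the data, give label $+$ weight $3/k$ on each attribute of $G_1\cup G_2$. Give label $-$ weight $3/k$ on each attribute of $G_3$, weight $2$ on $\zeta$, and weight $2/(3k)$ on each attribute of $Q$. All other weights are zero. Every token then prefers its correct label by exactly 1. For large $k$ the squared norm is at most 5 per block, so $\delta\ge1/\sqrt{5m}$. There are $2m(4k+1)$ features, and each has a bounded value. This verifies parts 1 and 2 of Theorem 3.

## 7 Proofs and Derivations

Put $R=\sqrt2M$. Let $\widetilde{\boldsymbol U}$ give every latent feature the weight that $\boldsymbol U$ gives its original feature. Define

$$\boldsymbol w^\circ=(R^2/\delta)\widetilde{\boldsymbol U},\qquad\Phi(\boldsymbol w)=\|\boldsymbol w-\boldsymbol w^\circ\|^2/R^2 .$$

**Lemma 1** (after [1], [5]). *We have $\Phi(\boldsymbol w^0)\le\kappa$, and every update (1) lowers $\Phi$ by at least 1.*

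**Proof.** A feature has at most $K^2$ latent versions, so $\|\boldsymbol w^\circ\|\le R^2K/\delta$. Since $\|\boldsymbol w^0\|\le1\le R$, the first claim follows.

Let $\boldsymbol g$ be an update made at $\boldsymbol w$. Then $\boldsymbol w\cdot\boldsymbol g\le0$, because $\boldsymbol h$ is a maximizer. The latent versions of a feature are nonnegative and sum to the original feature. This gives $\widetilde{\boldsymbol U}\cdot\boldsymbol g\ge\delta$, and shows that $\boldsymbol g$ is a difference of two nonnegative vectors of norm at most $M$. Hence $\|\boldsymbol g\|\le R$, and

$$R^2[\Phi(\boldsymbol w+\boldsymbol g)-\Phi(\boldsymbol w)]=2\boldsymbol w\cdot\boldsymbol g-2\boldsymbol w^\circ\cdot\boldsymbol g+\|\boldsymbol g\|^2\le-R^2.\qquad\square$$

Since $\Phi$ is convex, all iterates and averages satisfy $\Phi\le\kappa$. In particular, a period contains at most $\kappa$ mistakes.

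### 7.1 Upper Bounds

**Proof of Theorem 1 and Corollary 2.** Let $W_b$ be the number of steps of period $b$ before its first mistake, with $W_b=n\ell_b$ if there is none. Every iterate after these steps has potential at most $\Phi(\overline{\boldsymbol w}_{b-1})-1$. By (2) and convexity, for every $B$,

$$\sum_{b\le B}\theta_b\Big(1-\frac{W_b}{n\ell_b}\Big)\le\kappa.\tag{4}$$

The event $b\le N$ is determined before period $b$. On this event, some sample is mislabeled at the start of the period. Therefore, conditionally on the past,

$$\Pr(W_b/n\ge x)\le(1-1/n)^{\lceil xn\rceil}\le e^{-x}\qquad(x>0).\tag{5}$$

Let $I_b$ be the indicator of $W_b<n\ell_b/2$. By (4), $\sum_b\theta_bI_b\le2\kappa$. By (5), on the event $b\le N$,

$$\mathbb E[e^{-\theta_bI_b}\mid\text{past}]\le1-(1-e^{-1/2})(1-e^{-1})\theta_b\le e^{-\theta_b/5}.$$

Write $N'=\min\{N,B\}$. Successive conditioning gives $\mathbb E\exp\sum_{b\le N'}(\theta_b/5-\theta_bI_b)\le1$, and so

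$$\mathbb E\,e^{\tau_{N'}/5}\le e^{2\kappa}.$$

The series $\sum\theta_b$ diverges, because $\sum_{j<b\le B}\theta_b\ge1-S_j/S_B\to1$ for every $j$. Letting $B\to\infty$ shows that $N$ is almost surely finite. Markov's inequality then gives (3).

This argument applies to any weights $\theta_b\in(0,1]$ in (2) with divergent sum. For the modified method, $\tau_N\ge\theta N$, which proves Corollary 2.

For the linear schedule, $\tau_b\ge2\ln((b+2)/2)$. Thus (4) gives

$$N'+2\le2\exp\Big(\frac\kappa2+\sum_{b\le N'}\frac{W_b/n}{b(b+1)}\Big).$$

By (5), each $W_b/n$ in this sum is conditionally dominated by an exponential variable of mean 1. Hence

$$\mathbb E[N']\le2e^{\kappa/2}\prod_{b\ge1}\Big(1-\frac1{b(b+1)}\Big)^{-1}\le8e^{\kappa/2}.$$

Here the first factor of the product is 2, and the others multiply to at most 2 because $\sum_{b\ge2}1/(b(b+1))=1/2$. Let $B\to\infty$. $\square$

**Proof of Theorem 2.** We show that a long run would produce more than $d$ linearly independent vectors in $\mathbb R^d$.

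Call $\boldsymbol z=\boldsymbol f(\boldsymbol y_i^*,\boldsymbol x_i)-\boldsymbol f(\boldsymbol y,\boldsymbol x_i)$, with $\boldsymbol y\ne\boldsymbol y_i^*$, a *constraint*. Constraints are integer vectors of norm at most $R$. Since $K=1$, a consistent $\boldsymbol w$ satisfies $\boldsymbol z\cdot\boldsymbol w\ge0$ for every constraint. The origin, the iterates, and the averages all lie in the ball $\Phi\le\kappa$, whose diameter is $2R\sqrt\kappa$.

For an integer $\rho\ge1$, put

$$C=4R^2\kappa^{3/2}\rho,\qquad B=\lceil3Cd\rceil .$$

An inconsistent vector has $\Phi\ge1$ by Lemma 1, so a period visits at most $\kappa$ such vectors. Each survives $\rho n$ further steps with conditional probability at most $e^{-\rho}$. Thus, with probability at least $1-2B\kappa e^{-\rho}$, each of the first $2B$ periods has at most $\kappa\rho n$ inconsistent iterates. A choice $\rho=O(\ln(dM\kappa/\eta))$ makes this probability at least $1-\eta$. We show that $N<2B$ on this event.

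Only inconsistent iterates can have $\boldsymbol z\cdot\boldsymbol w<0$. Hence, for every constraint and every $b\le2B$,

$$S_b\,\boldsymbol z\cdot\overline{\boldsymbol w}_b\ge S_{b-1}\,\boldsymbol z\cdot\overline{\boldsymbol w}_{b-1}-C/2.\tag{6}$$

In particular, $\boldsymbol z\cdot\overline{\boldsymbol w}_B\ge-C/B$.

A period $b\in(B,2B]$ has more than $\kappa\rho n$ steps. It therefore ends at a consistent vector $\overline{\boldsymbol w}_{b-1}+\boldsymbol\Delta_b$, where $\boldsymbol\Delta_b\in\mathbb Z^d$. All but at most $\kappa\rho n$ of its iterates equal this vector, so

$$\big|\boldsymbol z\cdot(\overline{\boldsymbol w}_b-\overline{\boldsymbol w}_{b-1}-\theta_b\boldsymbol\Delta_b)\big|\le\frac{C}{b(b+1)}.\tag{7}$$

Suppose that $N\ge2B$. Then every period $b\in(B,2B]$ has a first update $\boldsymbol z_b$, and

$$\boldsymbol z_b\cdot\overline{\boldsymbol w}_{b-1}\le0\le\boldsymbol z_b\cdot(\overline{\boldsymbol w}_{b-1}+\boldsymbol\Delta_b).$$

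The two inequalities cannot both be equalities, because a tie between the same two labelings is always broken in the same way. Therefore $\boldsymbol z_b\cdot\boldsymbol\Delta_b\ne0$.

Fix such a $b$, and write $x_j=\boldsymbol z_b\cdot\overline{\boldsymbol w}_j$. For $B\le j<b$, (6) gives $0\ge S_{b-1}x_{b-1}\ge S_jx_j-BC/2$. Hence $x_j\le C/(B+1)<1$.

For $B<j<b$, consistency gives $x_{j-1}+\boldsymbol z_b\cdot\boldsymbol\Delta_j\ge0$. So the integer $\boldsymbol z_b\cdot\boldsymbol\Delta_j$ exceeds $-1$, and is nonnegative. Summing (7) and using $\theta_j\ge1/B$, we obtain

$$0\ge x_{b-1}\ge-\frac CB+\frac1B\sum_{B<j<b}\boldsymbol z_b\cdot\boldsymbol\Delta_j-\frac CB .$$

Consequently, $\boldsymbol z_b\cdot\boldsymbol\Delta_j\ne0$ for at most $2C$ indices $j\in(B,b)$.

Form a graph on the periods in $(B,2B]$ by joining $j<b$ whenever $\boldsymbol z_b\cdot\boldsymbol\Delta_j\ne0$. Greedy coloring in increasing order uses at most $2C+1$ colors. Some color class $J$ thus has size at least $B/(2C+1)>d$. The matrix $(\boldsymbol z_b\cdot\boldsymbol\Delta_j)_{b,j\in J}$ is triangular with nonzero diagonal, so its rank exceeds $d$. This is impossible for vectors in $\mathbb R^d$. $\square$

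### 7.2 Lower Bound

We use the data of Section 6, and $o(1)$ refers to $k\to\infty$.

There are no edge features, so positions are decoded separately. At a correctly labeled position, $\boldsymbol h$ and $\boldsymbol h^*$ agree. Thus (1) is a sum of updates for the mislabeled tokens, and the blocks evolve separately once the draws are given. We first study one block.

Let $\sigma_h(\cdot)$ be the score of latent variable $h$ on a token, divided by $k$. The initial vector contributes $O(k^{-1/2})$ to each such score. For $j=1,2$, define $u_j,\lambda_j,q_j$ by

$$\sigma_j(\mathtt a)-\sigma_0(\mathtt a)=u_j,\qquad\sigma_j(\mathtt c)-\sigma_0(\mathtt c)=u_j-\lambda_j,\qquad\sigma_j(\mathtt s)-\sigma_0(\mathtt s)=u_j-q_j .$$

These are linear functions of the weights. Put $e_1=(2,1)$ and $e_2=(1,2)$. Counting repeated tokens, an update between latent variables $j$ and $0$ acts as follows:

$$\begin{aligned}
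\mathtt a_j:&\quad u\leftarrow u+e_j;\\
\mathtt c_j:&\quad u\leftarrow u-2e_j,\quad\lambda\leftarrow\lambda+2e_j/k;\\
\mathtt s_j:&\quad u\leftarrow u-4e_j,\quad q\leftarrow q+12e_j .
\end{aligned}\tag{8}$$

Call $\boldsymbol w^0$ *favorable* for the block if the following rankings hold strictly:

- On $\mathtt r_i$, for $i=1,2$, variable $o$ is best overall and $i$ is best in $\mathcal H(+)$.
- On $\mathtt r_3$, variable $1$ is best overall and $0$ is best in $\mathcal H(-)$.
- On $\mathtt a$, variable $0$ is best overall and $1$ is best in $\mathcal H(+)$.
- On $\mathtt c$, variable $0$ is best overall.

In this case, a first step on $X$ performs $\mathtt a_1$, together with an update $\boldsymbol g_r$ on the tokens $\mathtt r_i$. The update $\boldsymbol g_r$ adds 10 to each of $\sigma_0,\sigma_1,\sigma_2$ on $\mathtt a,\mathtt c,\mathtt s$, and subtracts 30 from $\sigma_o$. It leaves $u,\lambda,q$ unchanged.

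Call the weights of the block *regular* if they equal $\boldsymbol w^0+\boldsymbol g_r$ plus a nonnegative combination of updates (8), and $|u_j|,|u_j-\lambda_j|\le9$ for $j=1,2$. Regular weights form a convex set.

**Lemma 2.** *The probability that $\boldsymbol w^0$ is favorable tends to a limit $p_1>0$ depending only on $K$, and these events are independent across blocks. If $\boldsymbol w^0$ is favorable and $k$ is large, then at regular weights:*

1. *on $\mathtt a$ and $\mathtt c$, the best variable of each label lies in $\{0,1,2\}$;*
2. *the tokens $\mathtt r_i$ are labeled correctly;*
3. *$\mathtt s$ is labeled correctly if $u_j<q_j$ for $j=1,2$.*

**Proof.** Rankings are invariant under scaling, so we may compute their probabilities with a standard Gaussian vector in place of $\boldsymbol w^0$. This gives independence across blocks.

For each latent variable and each $i$, sum the weights over $G_i$ and divide by $\sqrt{k/3}$. The results are independent standard Gaussians. The conditions on $\mathtt r_i$ and $\mathtt a$ define an open set of these values that does not depend on $k$. It is nonempty: give $(0,1,2,o)$ the values $(5,1,0,6)$, $(5,0,1,6)$, and $(5,6,0,0)$ on $G_1,G_2,G_3$, and give all other variables the value $-1$. On this scale the weights of $\zeta$ tend to zero in probability, so the condition on $\mathtt c$ changes the probability by $o(1)$.

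Now consider regular weights. On $\mathtt a$ and $\mathtt c$, the updates (8) preserve $\sigma_0+\sigma_1+\sigma_2=30+o(1)$. The bounds on the differences imply that each of these three scores is within $9+o(1)$ of 10. All other scores are at most $o(1)$. This proves claim 1.

On $\mathtt r_i$, the update $\boldsymbol g_r$ gives one correct variable a lead of at least $10-o(1)$. The updates (8) change each score of $\mathtt r_i$ by a third of its change on $\mathtt a$, and hence by at most $3+o(1)$ in total. This proves claim 2.

Finally, the weights of variable $0$ on $Q$ never decrease. So $\sigma_0(\mathtt s)\ge\sigma_0(\mathtt a)-o(1)\ge1-o(1)$, and only variables $1$ and $2$ can beat $0$ on $\mathtt s$. This proves claim 3. $\square$

All the weights computed below are regular. Thus $\mathtt a$ is labeled $+$ or $-$ according to the sign of $\max_ju_j$, and $\mathtt c$ according to the sign of $\max_j(u_j-\lambda_j)$.

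Write $u=(-v+t,\,-v-t)$. Call regular weights *trapped* if

$$0.55\le v\le0.59,\qquad|t|\le0.405,\qquad0.6\le\lambda_j\le1.4,\qquad q_j\ge4\quad(j=1,2).\tag{9}$$

**Lemma 3.** *Trapped weights mislabel $\mathtt a$. Starting from them, the next three visits to $X$ cause updates, after which every token of the block is correct. Visits to $Y$ cause no update. The three updates together preserve $v$ and $q$, increase each $\lambda_j$ by at most $4/k$, and replace $t$ by $t-\epsilon$, where $\epsilon\in\{-1,1\}$ and $\epsilon t\ge0$.*

**Proof.** Both $u_j$ are negative, so $\mathtt a$ is wrong and $\mathtt c$ is correct. Conditions (9) are symmetric in $1$ and $2$, so assume that the first update selects variable 1. Then $t\ge0$, and we claim that $u$ moves as follows:

$$\begin{aligned}
(-v+t,\,-v-t)&\xrightarrow{\ \mathtt a_1\ }(2-v+t,\ 1-v-t)\\
&\xrightarrow{\ \mathtt c_1\ }(-2-v+t,\ -1-v-t)\\
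&\xrightarrow{\ \mathtt a_2\ }(-1-v+t,\ 1-v-t).
\end{aligned}$$

After the first update, $\mathtt a$ is correct. The token $\mathtt c$ is wrong, because $2-v+t\ge1.41>\lambda_1$. It selects variable 1, because $1+2t>\lambda_1-\lambda_2$.

After the second update, both $u_j$ are negative, so only $\mathtt a$ is wrong. It selects variable 2, because $t<1/2$.

After the third update, $u_1<0$ and $0.005\le u_2\le0.45<\lambda_2$. So $\mathtt a$ and $\mathtt c$ are both correct. Throughout, $u_j<2<q_j$, so $\mathtt s$ stays correct. The remaining claims follow from (8). $\square$

**Proof of Theorem 3.** Let $b_0$ be the last period with $\theta_{b_0}>2/5$. It exists because $\theta_1=1$ and the schedule is moderate. Put $T=nS_{b_0}$. Since $S_{b_0-1}<0.6S_{b_0}$, all steps between $0.61T$ and $T$ belong to period $b_0$.

*Step 1: The random choices.* Let $\mathcal E$ be the event that the first $k$ draws are all $X^*$, and that every $2k$ consecutive draws among the first $\lceil e^k\rceil n$ contain at least $k$ copies of $X^*$. For fixed $m$, a union bound gives

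$$\Pr(\mathcal E^c)\le km/n+\lceil e^k\rceil\,n\,4^k(m/n)^k=o(1).$$

Call a block *good* if $\boldsymbol w^0$ is favorable for it and its $Y$ is first drawn between steps $0.61T$ and $0.63T$. The first drawing times of the $m$ sequences $Y$, divided by $n$, converge jointly to independent exponential variables of mean 1. Put $p_2=e^{-0.61S_{b_0}}-e^{-0.63S_{b_0}}>0$. By Lemma 2, the probability that no block is good tends to $(1-p_1p_2)^m$.

Choose $m$ to make this limit smaller than $\eta$. For large $k$, with probability at least $1-\eta$, the event $\mathcal E$ holds and some block is good. Fix such an outcome and such a block. The rest of the proof is deterministic.

*Step 2: The first solution.* Let $\xi=o(1)$ be the initial value of $u$. Favorability gives $\xi_1>\xi_2$. On successive visits to $X$, the vector $u-\xi$ moves as

$$(0,0)\xrightarrow{\mathtt a_1}(2,1)\xrightarrow{\mathtt c_1}(-2,-1)\xrightarrow{\mathtt a_2}(-1,1)\xrightarrow{\mathtt c_2}(-3,-3),$$

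and then follows the cycle

$$(-3,-3)\xrightarrow{\mathtt a_1}(-1,-2)\xrightarrow{\mathtt a_1}(1,-1)\xrightarrow{\mathtt c_1}(-3,-3).\tag{10}$$

At $(-3,-3)$, variable 1 is selected because $\xi_1>\xi_2$. Each cycle adds $(4,2)/k$ to $\lambda$. The process stops at $(1,-1)$ once $\lambda_1$ is large enough for $\mathtt c$ to be correct. This takes $k/4+o(k)$ cycles, and hence fewer than $k$ steps. At that point $u_1-\lambda_1\le0$ and, up to $o(1)$,

$$u=(1,-1),\qquad\lambda=(1,\tfrac12),\qquad q=(0,0).\tag{11}$$

If $b_0>1$, we must check that the earlier feedback operations preserve this solution. All but $k$ of the at least $k^3$ iterates of period 1 equal the last one, so $\overline{\boldsymbol w}_1$ also satisfies (11) up to $o(1)$. Consider the sum of $u_1-\lambda_1$ over these iterates. The iterates before the first full cycle contribute $O(1)$, each full cycle (10) contributes at most $-2$, and the remaining iterates contribute at most zero. So $u_1-\lambda_1<0$ at $\overline{\boldsymbol w}_1$, and $X$ is labeled correctly there. The weights of the block then stay fixed until $Y$ is drawn.

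*Step 3: The second solution.* When $Y$ is first drawn, the scores on $\mathtt s$ equal those on $\mathtt a$ up to $o(1)$. So the update is $\mathtt s_1$, which gives $u=(-7,-5)$ and $q=(24,12)$, up to $o(1)$. Later visits to $X$ give

$$(-7,-5)\xrightarrow{\mathtt a_2}(-6,-3)\xrightarrow{\mathtt a_2}(-5,-1)\xrightarrow{\mathtt a_2}(-4,1)\xrightarrow{\mathtt c_2}(-6,-3)\to\cdots,$$

while $\mathtt s$ stays correct. Each cycle adds $(2,4)/k$ to $\lambda$. The process stops after $k/8+o(k)$ cycles, which take at most $2k$ steps by $\mathcal E$. At that point, up to $o(1)$,

$$u=(-4,1),\qquad\lambda=(\tfrac54,1),\qquad q=(24,12).\tag{12}$$

*Step 4: The average is trapped.* All but $O(k)$ of the first $T$ iterates satisfy (11) or (12), and the others have bounded $u,\lambda,q$. The fraction satisfying (12) is $\varphi+o(1)$ for some $\varphi\in[0.37,0.39]$. Therefore, at $\overline{\boldsymbol w}_{b_0}$, up to $o(1)$,

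$$\begin{aligned}
v&=\tfrac32\varphi\in[0.555,\,0.585],&t&=1-\tfrac72\varphi\in[-0.365,\,-0.295],\\
\lambda_1&=1+\tfrac14\varphi\in[1.09,\,1.10],&\lambda_2&=\tfrac12+\tfrac12\varphi\in[0.68,\,0.70],
\end{aligned}\tag{13}$$

and $q_j\ge12\varphi>4.4$. These weights are trapped.

*Step 5: The average stays trapped.* Let $b>b_0$ and $\tau_b\le k/14$. Since $-\ln(1-\theta)\le2\theta$ for $\theta\le2/5$, we have $S_b\le S_{b_0}e^{2\tau_b}\le e^k$ for large $k$. So $\mathcal E$ covers period $b$.

Suppose that $\overline{\boldsymbol w}_{b_0},\ldots,\overline{\boldsymbol w}_{b-1}$ are trapped. The three updates of Lemma 3 occur within the first $2k$ steps of period $b$, which has at least $k^3$ steps. Before they are completed, each $u_j$ differs from its final value by at most 3. Write $v_b,t_b$ for the values at $\overline{\boldsymbol w}_b$. By (2),

$$|v_b-v_{b-1}|\le\frac{6\theta_b}{k^2},\qquad|t_b-(t_{b-1}-\epsilon\theta_b)|\le\frac{6\theta_b}{k^2},\tag{14}$$

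where $\epsilon t_{b-1}\ge0$. Moreover, $q$ is unchanged, and each $\lambda_j$ increases by an amount in $[0,4\theta_b/k]$.

The sign of $\epsilon$ gives $|t_{b-1}-\epsilon\theta_b|\le\max\{|t_{b-1}|,\,2/5\}$. Accumulating these bounds from period $b_0$, we obtain

$$|v_b-v_{b_0}|\le\frac{6\tau_b}{k^2}=o(1),\qquad|t_b|\le0.4+o(1),$$

$$0.68-o(1)\le\lambda_j\le1.10+\frac4{14}+o(1)<1.4 .$$

Thus $\overline{\boldsymbol w}_b$ is trapped. By induction, every such period contains a mistake, and its output mislabels all $n-m$ copies of $X^*$. This proves part 3 for any $A\ge\max\{b_0,m\}$.

For the linear schedule, $\tau_b\le2\ln(b+1)$. So $\overline{\boldsymbol w}_b$ is inconsistent for $b=\lfloor e^{k/28}\rfloor-1$, which gives the last claim. $\square$

**Proof of Corollary 1.** We have $\ln S_b=\ln\ell_1-\sum_{2\le j\le b}\ln(1-\theta_j)$. For a moderate schedule, it follows that

$$\tau_b-1\le\ln S_b\le2\tau_b+O(1).$$

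By (3), $S_N\le e^{O(x)}$, and the number of mistakes is at most $\kappa N=\kappa F(S_N)$. This proves part 1.

For part 2, apply Theorem 3 with the largest multiple $k$ of 3 such that $Ak\le x$. Every period with $S_b\le e^{k/14-1}$ has $\tau_b\le k/14$. Hence $S_N>e^{k/14-1}$, and there are at least $F(e^{k/14-1})-A$ mistakes. $\square$

**Remark.** For the linear schedule there is a smaller example, in which every sample is seen in every pass. Take $\mathcal H(+)=\{1,2\}$ and $\mathcal H(-)=\{0\}$, so that the tokens $\mathtt r_i$ are unnecessary. Use one block, and read $n-1$ copies of $\mathtt{acc}$ and one copy of $\mathtt{ssss}$ in cyclic order, with the latter at position $\lfloor0.62n\rfloor$.

Suppose that $\boldsymbol w^0$ labels both $\mathtt a$ and $\mathtt c$ as $-$, and name the variables so that $\xi_1>\xi_2$. Steps 2–4 give (13) after period 1. By (14), up to $o(1)$, we have $t_2=t_1+\frac23\in[0.30,0.38]$ and $t_3=t_2-\frac12\in[-0.20,-0.12]$. Both averages are trapped, and $\theta_b\le2/5$ for $b\ge4$, so Step 5 applies. In each period from the second to period $\lfloor e^{k/28}\rfloor-1$, the working weights reach zero training error after three updates. The feedback then replaces them by weights that mislabel $n-1$ of the $n$ samples.

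## 8 Conclusions and Future Work

We analyzed parameter averaging with feedback on separable data. The method converges almost surely, and it does so in polynomial time for the ordinary structured perceptron. With two latent variables per label, its worst-case cost becomes $\exp(\Theta(M^2/\delta^2))$, because repairs made through different latent variables cancel in the average. A lower limit on the averaging weight removes the exponential cost.

Three questions remain. We have not determined the best constant in the exponent. Theorem 2 uses the integrality of the features and depends on their number, and we have not shown that either restriction is necessary. Finally, our analysis is purely theoretical, and it would be useful to measure how often this cancellation occurs on real data.
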